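# Online Inference of Degenerate Constrained Optimization: Asymptotic Normality for Every Analytic Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online inference for constrained stochastic optimization usually rests on three conditions at the solution: linear independence of the active constraints, strict complementarity, and second-order sufficiency. Without them, even the offline $M$-estimator can be non-Gaussian, slow, or inconsistent. We prove that none of the three is needed when the population objective and constraints are real analytic. On every feasible problem of this kind, one projection-free online procedure estimates a global solution at the rate $k^{-1/2}$, with a normal limit and a consistent plug-in covariance. The problem may be nonconvex, have noisy constraints, have many solutions, or have no Lagrange multiplier. The procedure learns a nonsingular system of equations for the solution from higher derivatives of the samples. It eventually determines whether multipliers exist, and it estimates all basic multipliers jointly with the solution. It attains the primal-dual Hájek–Le Cam bound under the three classical conditions. It also attains the bound for arbitrary deterministic analytic constraints and almost every linear perturbation of the objective. The guarantees are pointwise, as they must be in this generality. Two lower bounds show that no fixed order of derivatives suffices and that analyticity cannot be weakened to infinite differentiability.

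*Keywords:* constrained model inference; constraint qualification; singular solutions; deflation; primal-dual optimality

## 1 Introduction

This paper is about the stochastic program
$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\zeta)]\quad\text{s.t.}\quad c(x)=\mathbb E[C(x;\zeta)]=0,\quad x\in X=[\ell,u].\tag{1}
$$
Here $X$ is a bounded box with $\ell<u$, the map $c$ takes values in $\mathbb R^m$, and independent samples $\zeta_1,\zeta_2,\ldots\sim P$ arrive one at a time. The constraints are deterministic when $C$ does not depend on $\zeta$. Inequalities are included through bounded slack variables.

For deterministic constraints, Gao, Ng, Mahoney and Na (2025) determined the optimal limiting covariance of the primal-dual solution. They attained it with a stochastic sequential quadratic programming (SSQP) method that never projects onto the feasible set. Their theorem assumes convergence to a solution satisfying the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient condition (SOSC). They regard inference as intractable, online or offline, at points where constraint qualifications fail, and they advise restarting the method near such points.

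Many problems have no better point to restart towards. The acyclicity constraint used to learn directed graphs (Zheng et al., 2018) has zero gradient at every feasible point. Complementarity constraints and redundant moment conditions also violate LICQ everywhere. Nor does the offline $M$-estimator show the way. Its limit can be non-Gaussian without strict complementarity (Shapiro, 1989), its rate can be $k^{-1/6}$ without SOSC, and it can be inconsistent when noisy constraints violate LICQ (Appendix A). We therefore ask: *which of the three conditions are really needed for root-$k$, asymptotically normal, online inference?*

For analytic $f$ and $c$, the answer is none of them. We prove the following.

- **Normality on every problem** (Theorems 1–4). One procedure gives a jointly normal limit at rate $k^{-1/2}$ for a solution, its objective value, and all its basic multipliers, with asymptotically valid confidence intervals. It is told nothing about the type or order of the degeneracy.
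- **Optimality without a constraint qualification** (Theorem 5). Under the three conditions, the covariance is the optimal one of Gao et al. For any deterministic analytic constraints and almost every linear perturbation of the objective, it is again the Hájek–Le Cam bound.
- **Sharpness** (Theorem 6). A method limited to one value, gradient and Hessian per sample cannot have the root-$k$ guarantee. For $C^\infty$ problems, no estimator has any universal rate.

### 1.1 Backbone: deflation of the optimality system

Take $\zeta\sim N(\theta,1)$ and $F(x;\zeta)=(x-\zeta)^4-6(x-\zeta)^2$, so that $f(x)=(x-\theta)^4-3$. The equation $f'(x)=0$ has a triple root, and solving its empirical version gives an error of order $k^{-1/6}$. The same point is a simple root of $f'''(x)=0$, whose empirical version is solved by the sample mean. The slow rate comes from the choice of equation.

We show that a good choice always exists. The solution of an analytic problem is a nonsingular root of $d$ equations that are polynomial in $x$ and in finitely many derivatives of $f$ and $c$. These equations are found by finitely many tests of whether a quantity vanishes at the solution. A crude pilot estimate eventually answers all the tests correctly. From then on, Newton steps based on averaged sample derivatives give the parametric rate. In this way, active-set identification is extended to the derivatives of the problem.

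### 1.2 Related literature and contribution

Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) obtain optimal online estimators by projection, at nondegenerate solutions on an active manifold. The projection-free methods of Na and Mahoney (2025), Gao et al. (2025), and Ye and Na (2026) assume LICQ and SOSC. Offline work on degenerate problems mostly describes the nonstandard behavior of standard procedures (Rotnitzky et al., 2000; Drton, 2009; Dovonon and Renault, 2013).

The closest statistical results recover the parametric rate for particular kinds of degeneracy. Lee and Liao (2018) add derivative moment conditions when the form of a Jacobian's singularity is known, which is the mechanism of the example above. Heinrich and Kahn (2018) obtain the pointwise parametric rate for finite mixtures. Voronin (2025) obtains it, with valid inference, for the value of any linear program with estimated coefficients and a nonempty bounded feasible set. His estimator uses a penalized problem to select binding constraints. To our knowledge, no earlier result covers nonlinear programs with degeneracy of unknown form and arbitrary order, even offline.

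Deflation of singular roots comes from numerical algebraic geometry (Ojika, Watanabe and Mitsui, 1983; Lecerf, 2002; Leykin, Verschelde and Zhao, 2006; Hauenstein and Wampler, 2013; Giusti and Yakoubsohn, 2018). A related argument appears in Wilkie (1996). We adapt this idea to minimizers that need not satisfy any KKT system, and we order the tests so that statistical efficiency is preserved. Logarithmic thresholds for analytic problems go back to Facchinei, Fischer and Kanzow (1998). Our use of generic linear perturbations follows Drusvyatskiy, Ioffe and Lewis (2016).

### 1.3 Organization and notation

Section 2 constructs the nonsingular system. Section 3 gives the online procedure, Section 4 its statistical theory, and Section 5 concludes. Proofs are in Appendices B and C.

We write $\Phi=(F,C)$ and $\phi=(f,c)$. The normal cone of the box is $N_X(x)$. For a multi-index $\alpha$, the index $\alpha+1_i$ has its $i$-th entry raised by one. The letter $K$ denotes a constant that may change between occurrences. In almost-sure statements, constants may depend on the sample path.

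## 2 Preliminary and Nonsingular Systems

**Assumption 1.** On an open set $U\supset X$, the map $\Phi(\cdot;\zeta)$ is $C^\infty$, and $\mathbb E\sup_{x\in U}\|\partial^\alpha\Phi(x;\zeta)\|^2<\infty$ for every $\alpha$. Its mean $\phi$ is real analytic on $U$.

This covers polynomials with square-integrable coefficients, logistic regression with bounded covariates, and least-squares fitting of networks with analytic activations to bounded data.

To choose among multiple solutions, fix a vector $a\in\mathbb R^d$.

**Definition 1.** A local solution $x^\star$ is *$a$-isolated* if every other feasible $x$ near $x^\star$ with $f(x)=f(x^\star)$ satisfies $a^\top x>a^\top x^\star$.

A strict local solution is $a$-isolated for every $a$. If (1) is feasible, then for almost every $a$ the function $a^\top x$ has a unique minimizer over the compact set of global solutions, because a support function is differentiable almost everywhere. We call this $a$-isolated point the *selected global solution*. Thus $a$ may be drawn once from any density and then held fixed.

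### 2.1 Jet polynomials and equation selection

The *jet* of the problem at $x$ is $j(x)=(\partial^\alpha\phi(x))_\alpha$. It is the mean of the sample jet $j(x;\zeta)=(\partial^\alpha\Phi(x;\zeta))_\alpha$.

A *jet polynomial* is a polynomial $p(x,z)$ in $x$ and finitely many coordinates of $z=(z_\alpha)_\alpha$, where $z_\alpha\in\mathbb R^{1+m}$. We write $p[x]=p(x,j(x))$ and regard $f,c_1,\ldots,c_m$ as the coordinates of $z_0$. The total derivative
$$
D_ip=\partial_{x_i}p+\sum_\alpha z_{\alpha+1_i}^\top\,\partial_{z_\alpha}p
$$
is a jet polynomial, and $(D_ip)[x]=\partial_i(p[x])$. For a list $G=(g_1,\ldots,g_r)$, let $DG$ be the matrix with entries $D_lg_i$. A *field* is an operator $V=\sum_iv_iD_i$ whose coefficients are jet polynomials.

The next procedure uses the problem only through tests of whether a jet polynomial vanishes.

**Selection procedure.** Test the bound functions $\ell_i-x_i$ and $x_i-u_i$, and call those that vanish *active*. Start with an empty list $G$ and the fields $V_i=D_i$. Repeat the following round $d$ times.

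1. Call an objective $h\in\{f,a^\top x\}$ *critical* if $Vh$ vanishes for every current field $V$. List the active bounds, then $c_1,\ldots,c_m$, then $f$ if it is critical, then $a^\top x$ if it is critical.
2. For $t=1,2,\ldots$, go through the listed $h$ in order and the words $(i_1,\ldots,i_t)$ in lexicographic order. Stop at the first $V_{i_t}\cdots V_{i_1}h$ that does not vanish.
3. Append $p=V_{i_{t-1}}\cdots V_{i_1}h$ to $G$, with $p=h$ when $t=1$. Remove the *pivot* $W=V_{i_t}$ from the fields, and replace each remaining field by
$$
V\leftarrow (Wp)\,V-(Vp)\,W.\tag{2}
$$

In the *exact run*, a test of $p$ asks whether $p[x^\star]=0$.

**Theorem 1 (Nonsingular system).** *Under Assumption 1, let $x^\star$ be an $a$-isolated local solution. The exact run stops after finitely many tests. Its output $G^\star$ contains every active bound, $G^\star[x^\star]=0$, and $DG^\star[x^\star]$ is nonsingular.*

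A run with *cap* $s$ reports failure if $t$ would exceed $s$. It also fails if a tested polynomial or an entry of the final $DG$ involves some $z_\alpha$ with $|\alpha|>s$. Let $s^\star$ be the least cap, at least two, with which the exact run succeeds.

### 2.2 Primal-dual target

Let $J$ be the Jacobian at $x^\star$ of $c$ and the active bound functions. A set $S$ of its rows is a *dual basis* if $J_S$ has full row rank and
$$
\nu^S=-(J_SJ_S^\top)^{-1}J_S\nabla f(x^\star)\tag{3}
$$
satisfies $\nabla f(x^\star)+J_S^\top\nu^S=0$, with nonnegative entries for the bounds. The empty set is a dual basis when $\nabla f(x^\star)=0$. Padded with zeros, $\nu^S$ is a Lagrange multiplier, which we call *basic*.

Let $\mathcal S^\star$ be the family of dual bases. By Carathéodory's theorem, it is nonempty exactly when a multiplier exists. Every vertex of the multiplier set is basic, so a bounded multiplier set is the convex hull of the basic multipliers. Our target is
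$$
w^\star=\big(x^\star,\ f(x^\star),\ (\nu^S)_{S\in\mathcal S^\star}\big).
$$

## 3 Deflated Newton Method with Jet Averaging

### 3.1 Estimation procedure

The method runs beside a pilot sequence $y_k\in X$, which Section 3.2 supplies. Set $\delta_k=(\log(k+2))^{-1/2}$, and start from any $x_1\in X$ with $s_1=2$. Step $k$ has four parts.

**Averaging.** Let $Z_k$ be the sample jet $j(x_k;\zeta_k)$ up to order $s_k$, padded with zeros. Update
$$
\bar x_k=(1-\tfrac1k)\bar x_{k-1}+\tfrac1k x_k,\qquad \bar z_k=(1-\tfrac1k)\bar z_{k-1}+\tfrac1k Z_k .
$$

**Selection.** Run the selection procedure with cap $s_k$, declaring that $p$ vanishes when $|p(\bar x_k,\bar z_k)|\le\delta_k$. Set $s_{k+1}=s_k+1$ if the run fails and $k$ is a power of two, and $s_{k+1}=s_k$ otherwise. After a failure, set $x_{k+1}=y_k$, report this point, and end the step. After a success, let $G_k$ be the output.

**Newton step.** At $(x,z)=(\bar x_k,\bar z_k)$, compute
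$$
x^+=x-DG_k(x,z)^{-1}G_k(x,z),\qquad z^+_\alpha=z_\alpha+\sum_i z_{\alpha+1_i}(x^+-x)_i\quad(|\alpha|\le1).\tag{4}
$$
The inverse exists after every successful run (Appendix C.1). The vector $z^+$ provides estimates $\hat f,\hat g,\hat J$ of $f(x^\star),\nabla f(x^\star),J$, and (3) then gives $\hat\nu^S$. Declare $S$ a dual basis if
$$
\det(\hat J_S\hat J_S^\top)>\delta_k,\qquad \|\hat g+\hat J_S^\top\hat\nu^S\|\le\delta_k,\qquad \hat\nu_i^S\ge-\delta_k\ \text{ for each bound } i\in S.
$$
With $\mathcal S_k$ the declared family, report
$$
w_k=\Psi_k(\bar x_k,\bar z_k):=\big(x^+,\ \hat f,\ (\hat\nu^S)_{S\in\mathcal S_k}\big).
$$
Given the outcomes of the tests, $\Psi_k$ is an explicit rational map.

**Safeguard.** Set $x_{k+1}=x^+$ if $x^+\in X$ and $\|x^+-y_k\|\le\delta_k^2$. Otherwise set $x_{k+1}=y_k$.

**Remark 1 (Relation to SSQP).** Under LICQ and SOSC, $G^\star$ is the KKT system with the multipliers eliminated. Since $G^\star$ is generally nonlinear in the jet, a single sample would give a biased step. Averaging removes this bias, as gradient momentum does in Gao et al. (2025).

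### 3.2 Global almost-sure convergence

The pilot may converge very slowly.

**Assumption 2.** The point $x^\star$ is an $a$-isolated local solution. The pilot $y_k$ is determined by $\zeta_1,\ldots,\zeta_k$ and independent randomness, and $\|y_k-x^\star\|=o(1/\log k)$ almost surely.

Such a pilot always exists. In epoch $n\ge2$, the *grid pilot* visits the $(n+1)^d$ points of the regular grid on $X$, one at a time. At each point it averages $\Phi$ over $n^{d+4}$ consecutive samples to obtain $(\tilde f,\tilde c)$. It retains the point that minimizes
$$
\|\tilde c\|+\epsilon_n(\tilde f+\epsilon_n'\,a^\top x),\qquad \epsilon_n=e^{-(\log n)^{1/2}},\quad \epsilon'_n=e^{-(\log n)^{1/4}}.
$$
We take $y_k$ to be the winner of the last completed epoch, or $x_1$ before there is one. This costs one evaluation per sample and $O(d+m)$ stored numbers.

**Theorem 2 (Pilots).** *Let Assumption 1 hold.*

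*(a) The grid pilot satisfies Assumption 2 at the selected global solution.*

*(b) Let $x^\star$ be a strict local solution, and let $y_k\in X$ converge to it. Suppose that for some $b>0$ and $\rho_k\ge k^b$,*
$$
\operatorname{dist}\big(0,\ \nabla f(y_k)+\rho_k\nabla c(y_k)^\top c(y_k)+N_X(y_k)\big)=O(k^{-b}).
$$
*Then $\|y_k-x^\star\|=O(k^{-b'})$ for some $b'>0$.*

Part (a) makes the results below unconditional, at the cost of an exhaustive search. Part (b) shows that such a search is unnecessary for local inference. Any quadratic-penalty method with polynomially growing penalties and polynomially decaying stationarity error is a valid pilot once it converges to a strict local solution. Neither part uses a constraint qualification.

## 4 Asymptotic Normality and Inference

### 4.1 Asymptotic normality of the last iterate

Let $\Psi$ be the rational map of Section 3.1 built from $G^\star$, the true active bounds, and $\mathcal S^\star$. With jets truncated at order $s^\star$, define
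$$
T=\partial_z\Psi(x^\star,j(x^\star)),\qquad \Sigma^\star=\operatorname{Cov}(j(x^\star;\zeta)),\qquad \Omega^\star=T\Sigma^\star T^\top .
$$
The primal rows of $T$ are $-(DG^\star)^{-1}\partial_zG^\star$, evaluated at $(x^\star,j(x^\star))$.

**Theorem 3 (Asymptotic normality).** *Under Assumptions 1 and 2, almost surely the following hold for all large $k$: the order $s_k$ is constant, $G_k=G^\star$, $\mathcal S_k=\mathcal S^\star$, and the safeguard accepts the Newton step. Moreover,*
$$
w_k-w^\star=\frac1k\sum_{i=1}^kT\{j(x^\star;\zeta_i)-j(x^\star)\}+O(k^{-3/4})\quad\text{almost surely},\tag{5}
$$
*and hence*
$$
\sqrt k\,(w_k-w^\star)\xrightarrow{d}N(0,\Omega^\star).
$$
*In particular, with the grid pilot, this holds at the selected global solution of every feasible problem satisfying Assumption 1, for almost every $a$. If the global solution is unique, it holds for every $a$.*

Because $s_k$ stabilizes, storage and arithmetic per step stay bounded along almost every run. The identity $\mathcal S_k=\mathcal S^\star$ also gives an eventually correct test of whether $x^\star$ is a KKT point.

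### 4.2 Practical inference: plug-in covariance estimation

Let $\Sigma_k$ be the sample covariance of $Z_1,\ldots,Z_k$, which can be updated recursively. Put $T_k=\partial_z\Psi_k(\bar x_k,\bar z_k)$ and $\Omega_k=T_k\Sigma_kT_k^\top$.

**Theorem 4 (Confidence intervals).** *Under Assumptions 1 and 2, $\Omega_k\to\Omega^\star$ almost surely. Let $\kappa$ be the $1-q/2$ quantile of $N(0,1)$. For any vector $b$, the interval*
$$
b^\top w_k\pm\Big(\kappa\sqrt{b^\top\Omega_kb/k}+k^{-2/3}\Big)
$$
*covers $b^\top w^\star$ with probability tending to $1-q$ if $b^\top\Omega^\star b>0$, and tending to one otherwise.*

### 4.3 Primal-dual asymptotic optimality

The solution of a degenerate problem can jump under an arbitrarily small change of $P$ (Appendix A), so no estimator is uniformly consistent over all analytic problems. Our estimator also selects a model, and such estimators behave irregularly where the model changes (Leeb and Pötscher, 2005). The next theorem shows that degeneracy alone does not cause this irregularity.

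**Theorem 5 (Optimality and regularity).** *Let Assumptions 1 and 2 hold. In (b) and (c), let the target be the selected global solution.*

*(a) Suppose LICQ, strict complementarity and SOSC hold at $x^\star$. Let $\lambda^\star$ be the multiplier of $c$, let $\mathcal L$ be the Lagrangian, and let $S$ contain all active constraints. The block of $\Omega^\star$ for $(x^\star,\nu^S)$ is*
$$
H^{-1}\operatorname{Cov}\begin{pmatrix}\nabla F(x^\star;\zeta)+\nabla C(x^\star;\zeta)^\top\lambda^\star\\ C(x^\star;\zeta)\\0\end{pmatrix}H^{-1},\qquad H=\begin{pmatrix}\nabla_x^2\mathcal L^\star&J^\top\\J&0\end{pmatrix}.
$$
*For deterministic constraints, this is the minimax optimal covariance of Gao et al. (2025).*

*(b) Let the constraints be deterministic and feasible, and replace $F$ by $F+v^\top x$. For Lebesgue-almost every $v$, the summand in (5) is the efficient influence function of $w^\star$ in the nonparametric model. Thus $w_k$ is regular and efficient. For every estimator $\tilde w_k$ and every nonnegative, symmetric, quasiconvex, lower semicontinuous loss $L$,*
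$$
\sup_{\mathcal H}\liminf_{k\to\infty}\max_{h\in\mathcal H}\ \mathbb E_{P_{h/\sqrt k}}L\Big(\sqrt k\{\tilde w_k-w^\star(P_{h/\sqrt k})\}\Big)\ge\mathbb E L(Z),\qquad Z\sim N(0,\Omega^\star).\tag{6}
$$
*Here $dP_h=(1+h)\,dP$, and $\mathcal H$ ranges over finite sets of bounded mean-zero functions.*

*(c) Let $\{P_\tau\}$, with $\tau$ in an open subset of $\mathbb R^p$, be differentiable in quadratic mean. Suppose that $\phi_\tau(x)$ is jointly analytic, the moments in Assumption 1 are locally bounded in $\tau$, and each problem has a unique selected global solution. Then, for almost every $\tau$ and every $h\in\mathbb R^p$,*
$$
\sqrt k\,\{w_k-w^\star(\tau+h/\sqrt k)\}\xrightarrow{d}N(0,\Omega^\star(\tau))\quad\text{under }P_{\tau+h/\sqrt k}.
$$

In (b), the constraints are not perturbed, so they may violate the usual constraint qualifications at every feasible point. In (c), every member of the model may be degenerate, as in Section 1.1.

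### 4.4 Necessity of higher derivatives and of analyticity

A method has *order $s$* if it learns about the problem only from derivatives of order at most $s$, taken at one adaptively chosen point per sample. It may use randomization and unlimited memory and computation.

**Theorem 6 (Lower bounds).** *Let $d=1$ and $m=0$, and let $r_k>0$.*

*(a) Let $q\ge s+2$ be even and $r_k=o\big((\log k)^{q-s-1}/\sqrt k\big)$. For every method of order $s$, there is a problem satisfying Assumption 1, with $f(x)=(x-\theta)^qe^{\omega(x)}$ and unique solution $\theta$, on which its error is not $O_p(r_k)$.*

*(b) Let $r_k\to0$. For every estimator, online or offline, there is a strictly convex $C^\infty$ problem, satisfying all of Assumption 1 except analyticity, on which its error is not $O_p(r_k)$.*

With $s=2$ and $q=4$, part (a) shows that the oracle used by SSQP cannot give the root-$k$ rate at all quartic minima. On the problems in (a), our procedure has $s^\star=q$, while order $q-1$ is necessary. It too can query each sample at a single point: run the grid pilot on separate samples, $\lfloor\sqrt k\rfloor$ of them by step $k$, which preserves Assumption 2.

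## 5 Conclusion and Future Work

For analytic stochastic programs, root-$k$ normal inference needs no constraint qualification, no strict complementarity, and no second-order condition. One online method achieves it and loses no asymptotic efficiency on nondegenerate problems.

The results are asymptotic and hold in fixed dimension. We give no bound on the time needed to identify $G^\star$, which can be very long when a tested quantity is small but nonzero. A full jet of order $s$ also has $(m+1)\binom{d+s}{s}$ entries. Finite-sample bounds, and implementations that differentiate only along degenerate directions, are natural next steps.

## Appendix A: Motivating Examples

**A slow $M$-estimator.** In the example of Section 1.1, let $\theta$ be interior to $X$, and put $t=x-\theta$ and $\varepsilon=\zeta-\theta$. With bars denoting sample means, the empirical gradient is
$$
4t^3-12\bar\varepsilon\,t^2+12(\overline{\varepsilon^2}-1)\,t-4(\overline{\varepsilon^3}-3\bar\varepsilon).
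$$
Hence $k^{1/6}$ times the error of the $M$-estimator converges in law to the cube root of $N(0,6)$. Our procedure selects $f'''$, and its error multiplied by $\sqrt k$ converges to $N(0,1)$. This is the Cramér–Rao bound for $\theta$.

**An inconsistent $M$-estimator.** Minimize $x$ over $[-1,1]$ subject to $x\,\mathbb E\zeta=0$, with $\zeta\sim N(\theta,1)$. The solution is $-1$ when $\theta=0$ and is $0$ otherwise. The empirical solution is $0$ almost surely at every sample size. Voronin (2025) gives a similar example. Our procedure selects the bound when $\theta=0$ and the equality otherwise.

**No multipliers.** If $c\ge0$ on $U$, then $\nabla c$ vanishes on the feasible set. A solution interior to the box then has no multiplier unless $\nabla f(x^\star)=0$. The acyclicity constraint $\operatorname{tr}\exp(A\odot A)-n=0$ on $n\times n$ matrices is of this kind. So is $c(x)=(\|x\|^2-1)^2$, for which the first selected equation is $\partial_ic=4x_i(\|x\|^2-1)$ with $x_i^\star\ne0$. Theorem 5(b) applies to both.

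## Appendix B: Preparation Definitions and Lemmas

We call a set or map *definable* if it is globally subanalytic. This class contains semialgebraic sets and restrictions of analytic maps to compact boxes. It is closed under Boolean operations and quantification over real variables. We use the following standard facts (Teissier, 1983; Bierstone and Milman, 1988; van den Dries and Miller, 1996).

- **(F1)** A definable function of $\epsilon>0$ that tends to zero as $\epsilon\to0$ is $O(\epsilon^\gamma)$ for some $\gamma>0$. In particular, a continuous definable $R\ge0$ on $X$ that has a zero satisfies $\operatorname{dist}(x,R^{-1}(0))\le KR(x)^\gamma$.
- **(F2)** Near a zero of an analytic function $h$, we have $|h|\le K\|\nabla h\|^\gamma$ for some $\gamma>0$.
- **(F3)** Each point in the closure of a definable set is the limit of a continuous path in the set.
- **(F4)** A definable map on a subset of $\mathbb R^p$ is analytic on an open set whose complement in the domain is Lebesgue-null.
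- **(F5)** In a definable family of subsets of $X$, the number of connected components is uniformly bounded. Any two points of a component are joined within it by a piecewise $C^1$ path of uniformly bounded length.

**Lemma 1 (Persistence).** *Let $\phi_\tau(x)$ be jointly analytic, with $\tau$ in an open subset of $\mathbb R^p$. Suppose the selected global solution $x^\star(\tau)$ exists and is unique for almost every $\tau$. Then almost every $\tau$ has a neighborhood on which $x^\star(\cdot)$ is unique and analytic, and on which $\mathcal S^\star$ and all test outcomes of the exact run are constant.*

*Proof.* Over compact boxes of parameters, the graph of $x^\star(\cdot)$ is definable. By (F4), it is analytic on an open set of full measure. There are countably many jet polynomials $p$ with coefficients in the field $\mathbb Q(\ell,u,a)$. For each, $\tau\mapsto p(x^\star(\tau),j_\tau(x^\star(\tau)))$ is analytic on that open set. On each component, it is identically zero or nonzero almost everywhere. So outside a null set, the sign of each such function is locally constant. The exact run and, after clearing denominators in (3), the family $\mathcal S^\star$ are determined by finitely many of these signs. ∎

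**Lemma 2 (Category argument).** *Fix a method and a family of problems indexed by a complete metric space $\Theta$. Suppose that $x^\star(\vartheta)$ is continuous, and that the law $Q_{\vartheta,k}$ of the method's $k$-th output is continuous in total variation for each $k$. Suppose that for a dense set of $\vartheta$ there are $\vartheta_k\to\vartheta$ such that, along a subsequence,*
$$
\operatorname{TV}(Q_{\vartheta_k,k},Q_{\vartheta,k})\to0,\qquad |x^\star(\vartheta_k)-x^\star(\vartheta)|/r_k\to\infty .
$$
*Then for some $\vartheta$ the error is not $O_p(r_k)$.*

*Proof.* Let $A_n$ be the set of $\vartheta$ for which, at every $k\ge n$, the error exceeds $nr_k$ with probability at most $1/4$. The continuity assumptions make $A_n$ closed. If $A_n$ had interior, we could choose $\vartheta$ from the dense set inside it. For large $k$ in the subsequence, $\vartheta_k\in A_n$ and the two solutions are more than $2nr_k$ apart. This forces a total variation distance of at least $1/2$, a contradiction. By Baire's theorem, some $\vartheta$ lies in no $A_n$. ∎

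## Appendix C: Proofs of Main Results

### C.1 Proof of Theorem 1

By (2) and induction, every current field annihilates every equation selected so far, as a polynomial identity. Let $g_i$ and $W_i$ be the equation and pivot of round $i$. Then $W_lg_i=0$ for $l>i$, while $W_ig_i$ is nonzero at the point where the tests are made. The matrix $(W_lg_i)$ is therefore triangular and nonsingular at that point, so $DG$ has full row rank there. This argument applies equally to thresholded tests, which justifies the inverse in (4).

Now consider the exact run. Each selected equation vanishes at $x^\star$. If $t\ge2$, this is because its own test was made earlier in the search. If $t=1$, it is a constraint or an active bound, since critical objectives cannot succeed at $t=1$. The active bounds come first in the list and have independent gradients, so they are selected first.

It remains to show that each round ends. Suppose $r<d$ equations have been selected. Near $x^\star$, their zero set $M$ is an analytic manifold of dimension $d-r\ge1$. Since $(Wp)[x^\star]\ne0$, update (2) preserves linear independence of the fields at $x^\star$. The current fields therefore form an analytic frame for the tangent spaces of $M$.

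In a chart of $M$, every partial derivative of positive order is a combination, with analytic coefficients, of nonempty words in these fields. So if all nonempty words applied to an analytic function vanish at $x^\star$, that function is constant on $M$ near $x^\star$.

Suppose the round never ends. Then $c$ and the active bounds vanish on $M$ near $x^\star$, so $M$ is locally feasible. Thus $x^\star$ locally minimizes $f$ on $M$. This makes $f$ critical, so it is on the list and is constant on $M$. By Definition 1, $x^\star$ is now a strict local minimizer of $a^\top x$ on $M$. Hence $a^\top x$ is critical, is on the list, and is constant on $M$. This contradicts strictness, since $\dim M\ge1$. ∎

### C.2 Proof of Theorem 2

**Proof of (a).** By Chebyshev's inequality, the probability that some estimate in epoch $n$ has error above $1/n$ is $O(n^d\cdot n^2/n^{d+4})=O(n^{-2})$. Almost surely this happens only finitely often. The functions
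$$
Q_n(x)=\|c(x)\|+\epsilon_n\{f(x)-f(x^\star)\}+\epsilon_n\epsilon_n'\,a^\top(x-x^\star)
$$
are uniformly Lipschitz and vanish at $x^\star$. Comparison with the grid point nearest to $x^\star$ shows that the winner $y$ satisfies $Q_n(y)\le K/n$ for large $n$. It follows that
$$
\|c(y)\|\le K\epsilon_n,\qquad f(y)-f(x^\star)\le K\epsilon_n' .
$$
By (F1), $y$ is within $K\epsilon_n^\gamma$ of the feasible set, so $f(y)-f(x^\star)\ge-K\epsilon_n^\gamma$. Using $Q_n(y)\le K/n$ once more,
$$
a^\top(y-x^\star)\le \frac{K}{n\epsilon_n\epsilon_n'}+\frac{K\epsilon_n^\gamma}{\epsilon_n'}=O(\epsilon_n').
$$
The continuous definable function $\|c(x)\|+(f(x)-f(x^\star))_++(a^\top(x-x^\star))_+$ vanishes on $X$ only at $x^\star$. By (F1), $\|y-x^\star\|$ is at most a constant times a positive power of $\epsilon_n'$, and so is $o(1/\log n)$. Epoch lengths are polynomial in $n$, so $\log k\asymp\log n$.

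**Proof of (b).** Put $h=\|c\|^2/2$ and define the definable function
$$
R(x)=\|c(x)\|+\inf_{\rho\ge0}\operatorname{dist}\big(0,\nabla f(x)+\rho\nabla h(x)+N_X(x)\big).
$$
For large $k$, the point $y_k$ lies in the relative interior of a face of $X$ that contains $x^\star$. The cone $N_X(y_k)$ is orthogonal to this face. Dividing the hypothesis by $\rho_k$ shows that the gradient of $h$ along the face is $O(k^{-b})$. Applying (F2) on the affine hull of each face shows that $\|c(y_k)\|$, and hence $R(y_k)$, decays polynomially.

Let $\mathcal Z$ be the set of limits of sequences along which $R\to0$. Its points are feasible. We claim that $f(\mathcal Z)$ is finite. For $\epsilon,\eta>0$, let
$$
E_{\epsilon,\eta}=\{x\in X:R(x)\le\epsilon,\ h(x)\in\{0,\eta\}\}.
$$
Split this set according to the relatively open faces of $X$, and then into connected components. The velocity of a path in one piece is orthogonal to $\nabla h$ and to $N_X$. So $f$ changes along the path by at most $\epsilon$ times its length. By (F5), $f(E_{\epsilon,\eta})$ is covered by $N$ intervals of length $N\epsilon$, with $N$ independent of $\epsilon$ and $\eta$.

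Fix $x\in\mathcal Z$ and $\epsilon>0$. By (F3), there is a path in $\{R\le\epsilon\}$ that tends to $x$ and stays within $\epsilon$ of it. Along this path, $h$ either vanishes somewhere or takes every small positive value. So $x$ is within $\epsilon$ of $E_{\epsilon,\eta}$ for all small $\eta$. Every finite subset of $f(\mathcal Z)$ is therefore covered by $N$ intervals of length $O(\epsilon)$. Letting $\epsilon\to0$ proves the claim.

By the claim and continuity, every point of $\mathcal Z$ in a small closed ball $B$ around $x^\star$ has value $f(x^\star)$. Strictness gives $\mathcal Z\cap B=\{x^\star\}$. Hence the definable function
$$
\epsilon\mapsto\sup\{\|x-x^\star\|:x\in B\cap X,\ R(x)\le\epsilon\}
$$
tends to zero. By (F1) it is $O(\epsilon^\gamma)$, and the conclusion follows. ∎

### C.3 Proof of Theorem 3

All bounds below hold almost surely. Put $e_k=\|x_k-x^\star\|$ and $q_k=k^{-1}\sum_{i\le k}e_i^2$. The safeguard and Assumption 2 give $e_k=O(\delta_k^2)$. Therefore
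$$
\|\bar x_k-x^\star\|^2\le q_k=O(\delta_k^4).\tag{7}
$$

**Step 1: averaged jets.** Let $N_k=k^{-1}\sum_{i\le k}\{j(x_i;\zeta_i)-j(x_i)\}$. Each coordinate is an average of martingale differences with bounded conditional variances. By martingale convergence and Kronecker's lemma, it is $O(k^{-1/2}\log k)$.

Let $s_\infty=\lim s_k$, possibly infinite. A fixed coordinate of order at most $s_\infty$ is padded with zero only finitely often. Expand $j(x_i)$ to first order at $\bar x_k$. The linear terms sum to zero, so in every such coordinate
$$
\bar z_k=j(\bar x_k)+N_k+O(q_k+1/k).\tag{8}
$$

**Step 2: identification.** By (7) and (8), any fixed jet polynomial $p$ of order at most $s_\infty$ satisfies $p(\bar x_k,\bar z_k)=p[x^\star]+O(\delta_k^2)$. Its thresholded test is thus correct for all large $k$.

The exact run has finitely many tests. So for large $k$, the online run follows it until the cap intervenes. If $s_\infty<s^\star$, it fails for all large $k$, and $s_k$ keeps increasing, a contradiction. Hence $s_\infty\ge s^\star$, and the run returns $G^\star$ for all large $k$. In particular, $s_\infty<\infty$. From now on, truncate all jets at order $s^\star$.

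By Theorem 1, the map (4) is smooth near $(x^\star,j(x^\star))$. So $\hat g$ and $\hat J$ have errors $O(\delta_k^2)$, and the determinant tests are eventually correct. For sets $S$ of full row rank, (3) is smooth, so the residual and sign tests are eventually correct too. Thus $\mathcal S_k=\mathcal S^\star$ and $\Psi_k=\Psi$ for large $k$.

**Step 3: one-step expansion.** With the exact jet $z=j(x)$, the first formula in (4) is Newton's method for $x\mapsto G^\star[x]$ at a nonsingular root. It gives $x^+=x^\star+O(\|x-x^\star\|^2)$. Taylor's theorem then gives $z_\alpha^+=\partial^\alpha\phi(x^\star)+O(\|x-x^\star\|^2)$. Hence
$$
\Psi(x,j(x))=w^\star+O(\|x-x^\star\|^2).\tag{9}
$$
Expand $\Psi(\bar x_k,\cdot)$ around $j(\bar x_k)$, where its derivative is $T+O(\sqrt{q_k})$. By (7)–(9),
$$
w_k-w^\star=TN_k+O(q_k+\|N_k\|^2+1/k).\tag{10}
$$
In particular, $x^+-x^\star=O(\delta_k^4)$, so $\|x^+-y_k\|=o(\delta_k^2)$. The active bounds are affine equations in $G^\star$, so $x^+$ satisfies them exactly. The other bounds hold for large $k$ by convergence. The safeguard therefore eventually accepts every step.

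**Step 4: rate.** Equation (10) now gives $e_{k+1}\le K(k^{-1/2}\log k+q_k)$. Put $U_k=kq_k$. Since $q_k\to0$, for large $k$
$$
U_{k+1}=U_k+e_{k+1}^2\le\Big(1+\frac1{4k}\Big)U_k+\frac{K\log^2k}{k}.
$$
As $\sum_k k^{-5/4}\log^2k<\infty$, we get $U_k=O(k^{1/4})$. Hence $q_k=O(k^{-3/4})$ and $e_k=O(k^{-1/2}\log k)$.

Finally, let
$$
\Delta_i=\{j(x_i;\zeta_i)-j(x_i)\}-\{j(x^\star;\zeta_i)-j(x^\star)\}.
$$
By Assumption 1, these martingale differences have conditional variance $O(e_i^2)$. Since $\sum_i e_i^2/\sqrt i<\infty$, the series $\sum_i i^{-1/4}\Delta_i$ converges. Kronecker's lemma gives $k^{-1}\sum_{i\le k}\Delta_i=o(k^{-3/4})$. Substituting into (10) proves (5), and the central limit theorem gives normality. The last assertion follows from Theorem 2(a). ∎

### C.4 Proof of Theorem 4

By Appendix C.3, $T_k\to T$, and eventually $T_k$ involves only coordinates of order at most $s^\star$. In those coordinates, for large $i$,
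$$
\|Z_i-j(x^\star;\zeta_i)\|\le\Lambda(\zeta_i)e_i,\qquad\text{where }\mathbb E\Lambda^2<\infty .
$$
Since $e_i\to0$, the strong law gives $k^{-1}\sum_{i\le k}\Lambda(\zeta_i)^2e_i^2\to0$. By the Cauchy–Schwarz inequality and the strong law, this block of $\Sigma_k$ converges to $\Sigma^\star$. So $\Omega_k\to\Omega^\star$.

If $b^\top\Omega^\star b>0$, coverage follows from Slutsky's theorem. Otherwise, the linear term in (5) vanishes in direction $b$, and the error is $O(k^{-3/4})=o(k^{-2/3})$. ∎

### C.5 Proof of Theorem 5

For a perturbation $\eta$ of the jet, write $\eta_{\nabla f},\eta_c,\eta_{\nabla c}$ for the corresponding components. Derivatives of jet polynomials below are evaluated at $(x^\star,j(x^\star))$.

**Lemma 3.** *Consider a stage of the exact run, with selected equations $g$ and zero manifold $M$. Suppose that $c$ and the active bounds vanish on $M$ near $x^\star$, and that $f|_M$ has positive definite Hessian at $x^\star$. Choose the constant vector $\nu$ so that $\mathcal R=Df^\top+Dg^\top\nu$ vanishes at $x^\star$. Let $\Pi$ be the projector onto the tangent space of $M$ at $x^\star$. Then the primal part $\xi$ of $T\eta$ is the unique solution of*
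$$
Dg\,\xi+\partial_zg\,\eta=0,\qquad \Pi\,(D\mathcal R\,\xi+\partial_z\mathcal R\,\eta)=0.\tag{11}
$$

*Proof.* The manifold $M$ is locally feasible, so $x^\star$ minimizes $f$ on it and $\nu$ exists. Every later manifold lies in $M$. On it, the constraints and active bounds vanish identically, while $f$ has a nondegenerate minimum. So each later round fails at $t=1$ and succeeds first at $t=2$ with $h=f$.

The equation appended in such a round is $Vf$, where $V=\sum_iv_iD_i$ annihilates $g$. Thus $Vf=v^\top\mathcal R$ as polynomials. Since $\mathcal R[x^\star]=0$, the linearization of $Vf$ is $v[x^\star]^\top$ times that of $\mathcal R$. The vectors $v[x^\star]$ from the later rounds are tangent to $M$, and they are independent because $DG^\star$ is nonsingular. There are $\dim M$ of them, so they span the tangent space. Hence (11) is equivalent to $DG^\star\xi+\partial_zG^\star\eta=0$. ∎

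**Proof of (a).** By LICQ, an active constraint that has not yet been selected gives a nonzero test at $t=1$. So the first rounds select exactly the active constraints. By SOSC, Lemma 3 then applies, and (11) reads
$$
J\xi+\binom{\eta_c}{0}=0,\qquad \Pi r=0,\qquad\text{where } r=\nabla_x^2\mathcal L^\star\xi+\eta_{\nabla f}+\eta_{\nabla c}^\top\lambda^\star .
$$
The estimated multiplier solves $\hat J(\hat g+\hat J^\top\hat\nu)=0$. The residual is zero at the solution. Linearizing with (4) therefore gives $J(r+J^\top\dot\nu)=0$, where $\dot\nu$ is the corresponding part of $T\eta$. Also $\Pi(r+J^\top\dot\nu)=0$, so $r+J^\top\dot\nu=0$. Thus
$$
H\binom{\xi}{\dot\nu}=-\begin{pmatrix}\eta_{\nabla f}+\eta_{\nabla c}^\top\lambda^\star\\ \eta_c\\0\end{pmatrix}.
$$
Taking $\eta=j(x^\star;\zeta)-j(x^\star)$ proves (a).

**Proof of (b).** Let $f_v=f+v^\top x$, and let $\mathcal V(v)$ be its optimal value. The function $\mathcal V$ is concave. Wherever it is differentiable, the solution is unique and equals $\nabla\mathcal V(v)$. So Lemma 1 applies. Fix a $v$ at which its conclusion holds.

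*Step 1: the estimator's influence function.* Consider the first stage at which $f_v$ is critical, or the terminal stage if there is none. The equations $g$ selected so far do not involve the objective, so $M$ does not depend on $v$. By Lemma 1, for $v'$ near $v$ the point $x^\star(v')$ lies on $M$ and is critical for $f_{v'}|_M$.

Write $x^\star(v')=\pi(y(v'))$ in a chart $\pi$ of $M$ with $\pi(0)=x^\star(v)$. Differentiating the criticality equation at $v$ gives
$$
\nabla^2(f_v\circ\pi)(0)\,y'(v)=-\pi'(0)^\top .
$$
The right side has full row rank. So the Hessian is nonsingular and $y'(v)$ is onto. The points $x^\star(v')$ therefore fill a neighborhood of $x^\star(v)$ in $M$. They are feasible and have the same active bounds. It follows that $x^\star(v)$ minimizes $f_v$ on $M$ locally, so the Hessian is positive definite and Lemma 3 applies. These statements are trivial if $M$ is a point.

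If $\eta$ has no constraint components, then $\partial_zg\,\eta=0$ and $\partial_z\mathcal R\,\eta=\eta_{\nabla f}$. So $\xi=\Gamma\eta_{\nabla f}$ for a fixed matrix $\Gamma$. Differentiating the identity $G^\star=0$ along $v'\mapsto x^\star(v')$ shows that $\Gamma=\partial_vx^\star(v)$.

*Step 2: quadratic growth.* Since $\nabla\mathcal V=x^\star(\cdot)$ is analytic near $v$, for $v',v''$ in a ball around $v$ and feasible $x$,
$$
f_{v'}(x)+(v''-v')^\top x\ \ge\ \mathcal V(v'')\ \ge\ \mathcal V(v')+x^\star(v')^\top(v''-v')-K\|v''-v'\|^2 .
$$
Take $v''=v'-(x-x^\star(v'))/(2K)$. As $X$ is bounded, this lies in the ball when $K$ is large and $v'$ is close to $v$. We obtain
$$
f_{v'}(x)-\mathcal V(v')\ge\|x-x^\star(v')\|^2/(4K)\quad\text{for all feasible }x.\tag{12}
$$

*Step 3: the derivative of the target.* Under $P_{th}$, the objective is $f_v+t\chi$, where $\chi(x)=\mathbb E[hF(x;\zeta)]$ is smooth. By the implicit function theorem, the equation $v_t=v+t\nabla\chi(x^\star(v_t))$ has a smooth solution for small $t$. Put $x_t=x^\star(v_t)$.

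Up to an additive constant, $f_v+t\chi$ differs from $f_{v_t}$ by $O(|t|\,\|x-x_t\|^2)$. By (12), $x_t$ is the unique global solution under $P_{th}$. The two objectives have the same gradient at $x_t$, so the dual bases are unchanged by Lemma 1.

Let $\eta=\mathbb E[h\,j(x^\star;\zeta)]$. Its constraint components vanish, and $\eta_{\nabla f}=\nabla\chi(x^\star)$. Hence $\dot x_0=\Gamma\eta_{\nabla f}$ is the primal part $\xi$ of $T\eta$. For $|\alpha|\le1$, the perturbed jet at $x_t$ has derivative $\eta_\alpha+\nabla\partial^\alpha\phi(x^\star)\,\xi$ at $t=0$. This is also the derivative of $z^+_\alpha$ in (4) in direction $\eta$. The value and the multipliers are the same smooth functions of these quantities in both cases. Therefore
$$
\frac{d}{dt}w^\star(P_{th})\Big|_{t=0}=T\eta=\mathbb E[h\psi],\qquad \psi=T\{j(x^\star;\zeta)-j(x^\star)\}.
$$
Bounded mean-zero functions are dense among square-integrable mean-zero functions, so $\psi$ is the efficient influence function.

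For a functional with efficient influence function $\psi$ and a linear tangent set, Theorem 25.21 of van der Vaart (1998) gives (6) with $Z\sim N(0,\operatorname{Cov}\psi)$. By Lemma 25.23 there, an estimator that is asymptotically linear with influence function $\psi$ is regular and efficient. Expansion (5) completes the proof.

**Proof of (c).** Fix $\tau$ as in Lemma 1. For $\tau'$ near $\tau$, the map $\Psi$ is unchanged, and $w^\star(\tau')=\Psi(x^\star(\tau'),j_{\tau'}(x^\star(\tau')))$. By (9), the motion of $x^\star$ contributes nothing to the derivative. So $\partial_\tau w^\star=T\,\partial_\tau j_\tau(x)$, evaluated at $x=x^\star(\tau)$.

Let $p_\tau$ be the density and $\sigma$ the score. Write
$$
j_{\tau'}(x)-j_\tau(x)=\int j(x;\zeta)\,(\sqrt{p_{\tau'}}+\sqrt{p_\tau})(\sqrt{p_{\tau'}}-\sqrt{p_\tau}).
$$
By the moment bound, $j(x;\cdot)\sqrt{p_{\tau'}}$ converges weakly in $L^2$ to $j(x;\cdot)\sqrt{p_\tau}$. Differentiability in quadratic mean then gives $\partial_\tau j_\tau(x)=\mathbb E[j(x;\zeta)\sigma^\top]$.

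By (5) and Le Cam's third lemma, under $P_{\tau+h/\sqrt k}$ the vector $\sqrt k(w_k-w^\star(\tau))$ converges to $N(\partial_\tau w^\star h,\Omega^\star(\tau))$. Recentering at $w^\star(\tau+h/\sqrt k)$ removes the mean. ∎

### C.6 Proof of Theorem 6

**Proof of (a).** Let $X=[-1,1]$. Let $\Theta$ consist of pairs $(\theta,\omega)$, where $|\theta|\le1/2$ and $\omega$ is a bounded holomorphic function on the disc $\{|x|<2\}$ that is real on the real axis. With the supremum norm for $\omega$, this space is complete. Set
$$
f(x)=(x-\theta)^qe^{\omega(x)},\qquad F(x;\zeta)=f(x)+\sum_{i=0}^s\zeta^{(i)}x^i,\qquad\zeta\sim N(0,I_{s+1}).
$$
Assumption 1 holds with $U=(-3/2,3/2)$.

The noise in the derivatives of order $0,\ldots,s$ is a triangular transform of $\zeta$ with diagonal $0!,\ldots,s!$. Its covariance is thus uniformly positive definite on $X$. By the chain rule for relative entropy and Pinsker's inequality, any two members $f,\tilde f$ of the family give output laws after $k$ queries with
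$$
\operatorname{TV}\le K\sqrt k\,\|\tilde f-f\|_{C^s(X)}.\tag{13}
$$
This gives the continuity required in Lemma 2.

Fix $(\theta,\omega)$ with $|\theta|<1/2$. Let $L=(\log k)/(24q)$, and choose $\eta=\eta_k$ with $\eta/r_k\to\infty$ and $\eta=o(L^{q-s-1}/\sqrt k)$. Define the entire function
$$
Q(t)=\frac1t\left\{1-\Big(\frac{\sin Lt}{Lt}\Big)^q\right\}.
$$
By the maximum principle, $|Q(t)|\le e^{3qL}=k^{1/8}$ for $|t|\le3$. So $(\theta+\eta,\ \omega+q\eta Q(\cdot-\theta))$ converges to $(\theta,\omega)$ in $\Theta$. Let $\tilde f$ be its objective and put $t=x-\theta$. Uniformly on the disc,
$$
e^{-\omega}(\tilde f-f)=-q\eta\,t^{q-1}\{1-tQ(t)\}+O(\eta^2k^{1/4})=-q\eta L^{1-q}\,\frac{\sin^q(Lt)}{Lt}+O(\eta^2k^{1/4}).
$$
Every derivative of $y\mapsto\sin^q(y)/y$ is bounded on $\mathbb R$. Using Cauchy's estimates for the remainder,
$$
\|\tilde f-f\|_{C^s(X)}=O(\eta L^{s+1-q}+\eta^2k^{1/4})=o(k^{-1/2}).
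$$
The two solutions differ by $\eta$. The claim follows from (13) and Lemma 2.

**Proof of (b).** Let $X=[0,1]$, and let $\Theta$ be the middle-thirds Cantor set. Choose increasing integers $k_n$ with $r_{k_n}\le4^{-n}$. Let $b_n:\mathbb R\to[0,1]$ be smooth and positive exactly on the open intervals removed at stage $n$. Choose $\epsilon_n>0$ so small that $\sum_n\epsilon_nb_n$ converges with all derivatives and $\sum_{i>n}\epsilon_i\le1/k_n$.

Let $\chi''=\sum_n\epsilon_nb_n$. Then $\chi$ is $C^\infty$ and strictly convex on $X$. For $\theta\in\Theta$, set
$$
F(x;\zeta)=\chi(x)-\zeta x,\qquad \zeta\sim N(\chi'(\theta),1).
$$
The unique solution is $\theta$, and the law of any finite sample is continuous in $\theta$ in total variation.

Given $\theta$, let $\theta_n\in\Theta$ be a farthest endpoint of the stage-$n$ closed interval containing it. Then $\theta_n\to\theta$, and $|\theta_n-\theta|\ge3^{-n}/2$, so $|\theta_n-\theta|/r_{k_n}\to\infty$. On that interval $\chi''\le1/k_n$, so the two means differ by at most $1/k_n$. The total variation distance between the laws of $k_n$ samples therefore tends to zero. Lemma 2 completes the proof. ∎
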